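\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lg}{L^{\Phi}_{\ep}}
\newcommand{\OTep}{\operatorname{OT}_{\ep}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of convergence of the Sinkhorn algorithm\\ with general convex regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Di Marino and Gerolin on the convergence of the generalized Sinkhorn algorithm, for bounded Borel costs on Polish spaces. The proof rests on one estimate: the root $t$ of $\int\Psi'(t-f)\,d\rho=1$, where $\Psi$ is the conjugate of the regularizer, is uniformly continuous in $f$ for the $L^1$ norm on uniformly bounded sets. This replaces Lusin's theorem, the analysis of exceptional sets and the $L^p$ compactness criterion of the original argument. The conclusion is also stronger: the whole sequence of potentials converges uniformly, without normalizing constants. Existence of dual maximizers is a by-product. Their uniqueness, on which the original proof relies and which can fail, is not used.
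\end{abstract}

\section{Introduction}

Optimal Transport (OT) is a standard way to compare probability distributions in machine learning, and it is usually regularized before it is computed. The Shannon entropy is the most common penalty, while others, such as the quadratic one, are chosen because they give sparse plans. Di Marino and Gerolin \cite{DG20} treat these together through the loss
\begin{equation}\label{eq:primal}
\OTep(\rho_1,\rho_2)=\inf_{\gamma\in\Pi(\rho_1,\rho_2)}C_\ep(\gamma),\qquad
C_\ep(\gamma)=\int c\,d\gamma+\ep\int\Phi\Bigl(\frac{d\gamma}{d(\rho_1\otimes\rho_2)}\Bigr)d(\rho_1\otimes\rho_2),
\end{equation}
where $c$ is a cost, $\Phi$ is convex and $\Pi(\rho_1,\rho_2)$ is the set of couplings.

Their generalized Sinkhorn algorithm maximizes the dual of \eqref{eq:primal} in one potential at a time. Their main theorem \cite[Theorem 4.1]{DG20} says that, for every bounded Borel cost, the potentials (shifted by suitable constants) and the densities of the plans converge to optimizers in $L^p$ for $1\le p<\infty$.

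There are two obstacles to proving this. The updates have no closed form and the cost is only measurable, so the iterates have no evident compactness. Moreover the dual problem may have many solutions, even modulo constants, so identifying the limit points does not prove convergence.

One observation removes both. An update has the form $v(y)=m(c(\cdot,y)-u)$ for a scalar functional $m$, and $m$ is uniformly continuous for the $L^1$ norm on uniformly bounded sets. Varying $y$, we get equicontinuity, and so a pointwise convergent subsequence. Varying $u$, we see that the next update makes this convergence uniform. Since the updates are nonexpansive for the uniform norm, an orbit that has come uniformly close to a fixed point stays close to it.

\subsection{Main contributions}

\begin{itemize}
\item We prove the $L^1$ continuity of $m$ by integrating the scalar inequality $\Psi'(s)\le\theta\,\Psi'(s+\delta)$, with $\theta<1$ (Lemmas \ref{lem:scalar} and \ref{lem:mean}). This is the only estimate needed.
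\item We deduce the convergence theorem of \cite{DG20}, with uniform convergence in place of $L^p$ convergence and with no shifts (Theorem \ref{thm:main}). Beyond elementary convexity and integration theory, we use only the separability of $L^1$ and a diagonal subsequence.
\item We recover dual attainment without weak compactness. For completeness we also prove the characterization of optimizers in \cite[Theorem 3.6]{DG20} (Theorem \ref{thm:equiv}).
\end{itemize}
We consider two marginals only, and we do not obtain a rate of convergence.

\subsection{Related work}

The proof in \cite[Appendix D]{DG20} adapts the entropic argument of \cite{DG19}. It applies Lusin's theorem to $c$, discards the points above which the exceptional set has a large slice, estimates a difference quotient of $\Psi'$ in two cases, and invokes the compactness criterion \cite[Proposition 5.1]{DG19}. The passage from subsequences to the whole sequence then relies on uniqueness of the potentials up to a constant. Nutz \cite{Nutz} pointed out that this uniqueness is false for the quadratic penalty. None of these steps is needed below.

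The other convergence proofs that we know restrict the cost or the penalty. Terj\'ek and Gonz\'alez-S\'anchez \cite{TG} use the Arzel\`a--Ascoli theorem for Lipschitz costs on compact spaces and $\Phi$ of Legendre type, not necessarily superlinear. They obtain convergence of the sum of the potentials in $L^\infty$ of the optimal plan. Gonz\'alez-Sanz, Nutz and Riveros Valdevenito \cite{GNR} prove a linear rate for the quadratic penalty under further assumptions on the data. Brannan and Gerolin \cite{BG} treat integrable costs for the Shannon entropy.

Several of our ingredients are borrowed. The transform, its bounds in the uniform norm, the duality argument, and the identification of limit points through the monotone dual values come from \cite{DG19,DG20}. The passage from a uniformly convergent subsequence to the whole sequence by nonexpansiveness is used by S\'ejourn\'e et al.\ \cite[Theorem 1]{SFVTP}, for entropic unbalanced transport with Lipschitz cost. That monotone maps commuting with constants are nonexpansive goes back to Crandall and Tartar \cite{CT}; see \cite[Section 9.2]{Peyre} for generalized Sinkhorn maps. Up to sign conventions, $m$ has the form of a shortfall risk measure \cite{FS}, and the $L^1$ distance between sections of a kernel is the neighborhood distance of graph limit theory \cite{LS}. What we add is the estimate of Lemma \ref{lem:mean}(ii) and its double use in Lemma \ref{lem:compact}, which make a Borel cost as easy to handle as a Lipschitz one.

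\section{The convex-regularized loss and its dual}\label{sec:setting}

Throughout, $X$ and $Y$ are complete separable metric spaces with Borel probability measures $\rho_1$ and $\rho_2$, the cost $c:X\times Y\to\R$ is bounded and Borel, and $\ep>0$. We write $\rho=\rho_1\otimes\rho_2$ and set $C_\ep(\gamma)=+\infty$ unless $\gamma\ll\rho$. The norm $\|\cdot\|_\infty$ is the supremum over all points, and $\osc f=\sup f-\inf f$.

As in \cite{DG20}, the function $\Phi:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous, superlinear and $C^1$ on $(0,\infty)$, with $\Phi(1)=\Phi'(1)=0$. Its conjugate
\[
\Psi(s)=\sup_{z\ge0}\,\{sz-\Phi(z)\}
\]
is finite, convex and nondecreasing, and $\Psi(s)\ge s$. The convergence theorem of \cite{DG20} is stated in terms of $\Psi'$, so it presupposes that $\Psi$ is differentiable, that is, that $\Phi$ is strictly convex. We assume this too; without it the theorem is false (Appendix \ref{app:examples}).

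Put $\psi=\Psi'$. As the derivative of a differentiable convex function, $\psi$ is continuous and nondecreasing. The supremum defining $\Psi(s)$ is attained exactly at $z=\psi(s)$, so $\Phi'(\psi(s))=s$ whenever $\psi(s)>0$. Hence
\begin{equation}\label{eq:psi}
\psi\ge0,\qquad \psi(0)=1,\qquad \psi\text{ takes each positive value at most once.}
\end{equation}

\paragraph{Dual functional:} Let $\Lg(\rho_i)$ be the set of $u\in L^1(\rho_i)$ with $\int\Psi(u/\ep)\,d\rho_i<\infty$.\footnote{The definition in \cite{DG20} also admits functions with $\int u\,d\rho_i=-\infty$, whose dual value is $-\infty$. It further asks that $\int\Psi(u/\ep)\,d\rho_i>0$. This condition comes from the case $\Psi=\exp$ of \cite{DG19}, where it only rules out $u\equiv-\infty$. It has to be dropped under the normalization $\Psi(0)=0$, since for $c=0$ it would exclude every maximizer $(a,-a)$.} The dual problem is to maximize, over $\Lg(\rho_1)\times\Lg(\rho_2)$,
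\begin{equation}\label{eq:dual}
D_\ep(u,v)=\int_X u\,d\rho_1+\int_Y v\,d\rho_2-\ep\int_{X\times Y}\Psi\Bigl(\frac{u(x)+v(y)-c(x,y)}{\ep}\Bigr)d\rho\ \in[-\infty,\infty).
\end{equation}
Note that $D_\ep(u+a,v-a)=D_\ep(u,v)$ for $a\in\R$.

Dividing $c$, $u$, $v$, $C_\ep$ and $D_\ep$ by $\ep$ reduces everything to $\ep=1$. \emph{We take $\ep=1$ in Section \ref{sec:apriori} and in all proofs}, and we write $D=D_1$.

\section{Transforms and duality}

\subsection{A priori estimates for the $(c,\ep,\Phi)$-transform}\label{sec:apriori}

For the Shannon entropy, $\psi(s)=e^s$ satisfies $\psi(s)=e^{-\delta}\psi(s+\delta)$. On bounded intervals, the half of this identity that we need holds for every $\Phi$.

\begin{lemma}\label{lem:scalar}
For all $R,\delta>0$ there is $\theta\in(0,1)$ such that $\psi(s)\le\theta\,\psi(s+\delta)$ whenever $|s|\le2R$.
\end{lemma}

\begin{proof}
Let $K$ be the closure of $\{s\in[-2R,2R]:\psi(s)>0\}$. For $s\in K$ we have $\psi(s+\delta)>0$ by monotonicity, and then $\psi(s)<\psi(s+\delta)$ by \eqref{eq:psi}. Take for $\theta$ the maximum of the continuous function $\psi(s)/\psi(s+\delta)$ on the compact set $K$. On $[-2R,2R]\setminus K$ we have $\psi=0$.
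\end{proof}

\begin{lemma}[Key estimate]\label{lem:mean}
Let $\mu$ be a probability measure. For every bounded measurable $f$, the equation
\[
\int\psi(t-f)\,d\mu=1
\]
has a unique root $t=m_\mu(f)$, and $\inf f\le m_\mu(f)\le\sup f$. Moreover:
\begin{itemize}
\item[(i)] $m_\mu(f+a)=m_\mu(f)+a$ for $a\in\R$, and $|m_\mu(f)-m_\mu(g)|\le\|f-g\|_\infty$;
\item[(ii)] for every $R>0$, $m_\mu$ is uniformly continuous on $\{f:\|f\|_\infty\le R\}$ for the norm of $L^1(\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
The integral is continuous in $t$. By \eqref{eq:psi} it is less than $1$ for $t<\inf f$ and greater than $1$ for $t>\sup f$. So roots exist, and they all lie in $[\inf f,\sup f]$.

Let $\|f\|_\infty,\|g\|_\infty\le R$, let $t_f,t_g$ be roots for $f,g$, and suppose that $t_f\ge t_g+2\delta$ for some $\delta>0$. Note that $|t_g-g|\le2R$. On the set $\{f-g\le\delta\}$, Lemma \ref{lem:scalar} gives
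\[
\psi(t_g-g)\le\theta\,\psi(t_g-g+\delta)\le\theta\,\psi(t_f-f).
\]
On its complement we use $\psi(t_g-g)\le\psi(2R)$. Integrating, we get
\begin{equation}\label{eq:key}
1\le\theta+\psi(2R)\,\mu(\{f-g>\delta\}).
\end{equation}

If $f\le g$, then \eqref{eq:key} fails for every $\delta>0$, so $t_f\le t_g$. Thus the root is unique and $m_\mu$ is monotone. The first claim of (i) is now clear, and the second follows from $f\le g+\|f-g\|_\infty$ and symmetry.

By Markov's inequality, \eqref{eq:key} also fails if $\|f-g\|_{L^1(\mu)}<\delta(1-\theta)/\psi(2R)$. In that case, by symmetry, $|m_\mu(f)-m_\mu(g)|<2\delta$. This is (ii).
\end{proof}

\begin{definition}[$(c,\ep,\Phi)$-transform, after \cite{DG20}]
For bounded Borel functions $u$ on $X$ and $v$ on $Y$, set
\[
Tu(y)=m_{\rho_1}\bigl(c(\cdot,y)-u\bigr),\qquad Tv(x)=m_{\rho_2}\bigl(c(x,\cdot)-v\bigr).
\]
\end{definition}

The transform is defined at every point, and it does not change if its argument is modified on a null set. By definition, $v=Tu$ implies that $\psi(u+v-c)\rho$ has second marginal $\rho_2$, and $u=Tv$ implies that it has first marginal $\rho_1$. The function $Tu$ is Borel by Fubini's theorem, because $Tu(y)<t$ if and only if $\int\psi(u+t-c(\cdot,y))\,d\rho_1>1$. Lemma \ref{lem:mean} gives directly
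\begin{gather}
T(u+a)=Tu-a,\qquad \|Tu-Tu'\|_\infty\le\|u-u'\|_\infty,\label{eq:nonexp}\\
\|Tu\|_\infty\le\|u\|_\infty+\|c\|_\infty,\qquad \osc Tu\le2\|c\|_\infty.\label{eq:bounds}
\end{gather}
These facts and the next two lemmas also hold with $X$ and $Y$ exchanged.

\begin{lemma}\label{lem:argmax}
If $u$ is bounded and Borel, then $Tu$ maximizes $D(u,\cdot)$, and every maximizer equals $Tu$ $\rho_2$-a.e.
\end{lemma}

\begin{proof}
We have $D(u,v)=\int u\,d\rho_1+\int h_y(v(y))\,d\rho_2(y)$, where $h_y(t)=t-\int\Psi(u+t-c(\cdot,y))\,d\rho_1$. The function $h_y$ is concave, and $h_y'(t)=1-\int\psi(u+t-c(\cdot,y))\,d\rho_1$ vanishes exactly at $t=Tu(y)$.
\end{proof}

We now apply the key estimate to each of the two terms of $c(\cdot,y)-u$.

\begin{lemma}\label{lem:compact}
Let $(u_n)$ be Borel functions on $X$ with $\sup_n\|u_n\|_\infty<\infty$.
\begin{itemize}
\item[(i)] A subsequence of $(Tu_n)$ converges at every point of $Y$.
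\item[(ii)] If $u_n\to u$ pointwise, then $Tu_n\to Tu$ uniformly.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Give $Y$ the pseudometric $d_c(y,y')=\|c(\cdot,y)-c(\cdot,y')\|_{L^1(\rho_1)}$. It is separable, because every subset of the separable metric space $L^1(\rho_1)$ is separable. The functions $Tu_n$ are uniformly bounded, and by Lemma \ref{lem:mean}(ii) they are equicontinuous for $d_c$. A diagonal subsequence converges on a countable dense set, and hence everywhere by equicontinuity.

(ii) The $L^1(\rho_1)$ distance between $c(\cdot,y)-u_n$ and $c(\cdot,y)-u$ is $\|u_n-u\|_{L^1(\rho_1)}$. It does not depend on $y$, and it tends to $0$ by dominated convergence. Apply Lemma \ref{lem:mean}(ii).
\end{proof}

\subsection{Complementary slackness}\label{sec:slack}

The usual Fenchel--Young argument shows that a pair with the right marginals is optimal.

\begin{proposition}\label{prop:verify}
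We have $D_\ep(u,v)\le C_\ep(\gamma)$ for all $u\in\Lg(\rho_1)$, $v\in\Lg(\rho_2)$ and $\gamma\in\Pi(\rho_1,\rho_2)$. If $\gamma_{u,v}:=\Psi'((u+v-c)/\ep)\,\rho$ belongs to $\Pi(\rho_1,\rho_2)$, then $(u,v)$ maximizes \eqref{eq:dual}, $\gamma_{u,v}$ is the unique minimizer of \eqref{eq:primal}, and $D_\ep(u,v)=\OTep(\rho_1,\rho_2)$.
\end{proposition}

\begin{proof}
Only couplings of the form $\gamma=\alpha\rho$ matter. With $w=u+v-c$, the marginal constraints give
\[
C_1(\gamma)-D(u,v)=\int\bigl(\Phi(\alpha)+\Psi(w)-\alpha w\bigr)\,d\rho .
\]
The integrand is nonnegative and vanishes exactly where $\alpha=\psi(w)$. So $D(u,v)\le C_1(\gamma)$, with equality if and only if $\gamma=\gamma_{u,v}$. All the claims follow.
\end{proof}

This proposition is all the duality that the convergence proof uses. The full characterization is as follows; its proof is in Appendix \ref{app:equiv}.

\begin{theorem}[Characterization of optimizers]\label{thm:equiv}
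For $u\in\Lg(\rho_1)$ and $v\in\Lg(\rho_2)$, these conditions are equivalent:
\begin{enumerate}
\item $(u,v)$ maximizes $D_\ep$;
\item $u$ maximizes $D_\ep(\cdot,v)$ and $v$ maximizes $D_\ep(u,\cdot)$;
\item $\gamma_{u,v}\in\Pi(\rho_1,\rho_2)$;
\item $D_\ep(u,v)=\OTep(\rho_1,\rho_2)$.
\end{enumerate}
When they hold, $u$ and $v$ are essentially bounded and $\gamma_{u,v}$ is the unique minimizer of \eqref{eq:primal}.
\end{theorem}

\section{The generalized Sinkhorn algorithm}\label{sec:sinkhorn}

Start from any bounded Borel function $v^0$ on $Y$ (in \cite{DG20}, $v^0=1$). For $n\ge1$ set
\begin{equation}\label{eq:iteration}
u^n=\argmax_{u\in\Lg(\rho_1)}D_\ep(u,v^{n-1}),\qquad v^n=\argmax_{v\in\Lg(\rho_2)}D_\ep(u^n,v).
\end{equation}
By Lemma \ref{lem:argmax} the maximizers exist and are unique up to null sets. We use the everywhere defined representatives given by the transform: for $\ep=1$, these are $u^n=Tv^{n-1}$ and $v^n=Tu^n$.

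\paragraph{Example (entropic and quadratic penalties):} If $\Phi(z)=z\ln z-z+1$, then $m_\mu(f)=-\ln\int e^{-f}d\mu$, the iteration is the classical Sinkhorn algorithm, and $\theta=e^{-\delta}$ in Lemma \ref{lem:scalar}. If $\Phi(z)=\frac12(z-1)^2$, then $\psi(s)=(1+s)_+$ and $\theta=(1+2R)/(1+2R+\delta)$. In the second case $\psi$ vanishes on a half-line, and the potentials need not be unique up to a constant (Appendix \ref{app:examples}).

\paragraph{Guarantee of convergence:} We extract a uniform limit point modulo constants, check that it is a fixed point, and conclude by nonexpansiveness.

\begin{theorem}\label{thm:main}
Let $X,Y$ be complete separable metric spaces with probability measures $\rho_1,\rho_2$, let $c$ be a bounded Borel cost, let $\ep>0$, and let $\Phi,\Psi$ be as in Section \ref{sec:setting}. Then there are bounded Borel functions $u,v$ such that the sequences \eqref{eq:iteration} satisfy
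\[
\|u^n-u\|_\infty\to0,\qquad\|v^n-v\|_\infty\to0 .
\]
The pair $(u,v)$ maximizes \eqref{eq:dual}, and $D_\ep(u,v)=\OTep(\rho_1,\rho_2)$. The densities $\Psi'((u^n+v^n-c)/\ep)$ converge uniformly to the density, with respect to $\rho_1\otimes\rho_2$, of the unique minimizer of \eqref{eq:primal}.
\end{theorem}

Uniform convergence implies convergence in every $L^p$. So this contains \cite[Theorem 4.1]{DG20}, where the shifts $\lambda^n$ may be taken equal to any one positive constant. It also shows that the dual problem has a bounded maximizer.

\begin{proof}
\emph{Step 1: a limit point.} Fix $x_0\in X$. By \eqref{eq:bounds}, the functions $u^n-u^n(x_0)$ are uniformly bounded, and so are their transforms $v^n+u^n(x_0)$. Lemma \ref{lem:compact}(i) gives a subsequence $(n_k)$ such that, with $a_k=u^{n_k}(x_0)$, the functions $v^{n_k}+a_k$ converge pointwise to a bounded Borel function $\hat v$. Put $\bar u=T\hat v$ and $\bar v=T\bar u$. By Lemma \ref{lem:compact}(ii) and \eqref{eq:nonexp},
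\begin{equation}\label{eq:sub}
u^{n_k+1}-a_k\to\bar u\quad\text{and}\quad v^{n_k+1}+a_k\to\bar v\qquad\text{uniformly.}
\end{equation}

\emph{Step 2: it is a fixed point.} The sequence
\[
D(u^1,v^0)\le D(u^1,v^1)\le D(u^2,v^1)\le D(u^2,v^2)\le\cdots
\]
is monotone, so all its subsequences have the same limit. By the invariance of $D$ under shifts and by dominated convergence,
\[
D(\bar u,\hat v)=\lim_k D(u^{n_k+1},v^{n_k})=\lim_k D(u^{n_k+1},v^{n_k+1})=D(\bar u,\bar v).
\]
Since $\bar v=T\bar u$, Lemma \ref{lem:argmax} gives $\hat v=\bar v$ $\rho_2$-a.e. Hence $TT\bar u=T\bar v=T\hat v=\bar u$ everywhere.

\emph{Step 3: the whole sequence converges.} By \eqref{eq:nonexp}, the map $TT$, which sends $u^n$ to $u^{n+1}$, is nonexpansive and fixes each $\bar u+a_k$. Therefore
\[
\|u^n-(\bar u+a_k)\|_\infty\le e_k:=\|u^{n_k+1}-(\bar u+a_k)\|_\infty\qquad\text{for all }n>n_k .
\]
So $\|u^n-u^{n'}\|_\infty\le2e_k$ for $n,n'>n_k$, and $e_k\to0$ by \eqref{eq:sub}. Thus $(u^n)$ is uniformly Cauchy and converges to a bounded Borel function $u$. By \eqref{eq:nonexp}, $v^n=Tu^n\to v:=Tu$ uniformly, and passing to the limit in $u^{n+1}=Tv^n$ gives $u=Tv$.

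The identities $v=Tu$ and $u=Tv$ imply $\psi(u+v-c)\rho\in\Pi(\rho_1,\rho_2)$, so Proposition \ref{prop:verify} gives the optimality statements. The densities converge uniformly because $\psi$ is uniformly continuous on bounded intervals.
\end{proof}

\appendix

\begin{center}
{\Large\bf Supplementary material}
\end{center}

\noindent Nothing below is used in the proof of Theorem \ref{thm:main}.

\section{Section \ref{sec:slack}: Complementary slackness}\label{app:equiv}

\subsection*{Proof of Theorem \ref{thm:equiv}}

\begin{proof}
The implication $1\Rightarrow2$ is trivial. Proposition \ref{prop:verify} gives $3\Rightarrow4\Rightarrow1$ and the claim about $\gamma_{u,v}$. It remains to show that 2 implies 3 and the boundedness of $u$ and $v$.

Assume 2 and put $w=u+v-c$. Comparing $v$ with the constant $-\|c\|_\infty$ gives
\[
D(u,v)\ge\int u\,d\rho_1-\|c\|_\infty-\int\Psi(u)\,d\rho_1>-\infty,
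\]
so $\Psi(w)\in L^1(\rho)$. For a Borel set $B\subset Y$ and $t>0$, the inequality $D(u,v-t\mathbf 1_B)\le D(u,v)$ reads
\[
\int_{X\times B}\frac{\Psi(w)-\Psi(w-t)}{t}\,d\rho\le\rho_2(B).
\]
Letting $t\downarrow0$ and using Fatou's lemma, we find, since $B$ is arbitrary,
\begin{equation}\label{eq:oneside}
\int_X\psi(w(x,y))\,d\rho_1(x)\le1\qquad\text{for $\rho_2$-a.e. }y.
\end{equation}
Since $\sup\psi>1$, monotone convergence gives $t_0$ with $\int\psi(u+t_0-\|c\|_\infty)\,d\rho_1>1$. Then \eqref{eq:oneside} forces $v<t_0$ a.e. In the same way, $u$ is essentially bounded above.

Now $v+t\mathbf 1_B$ is also admissible, and $\psi(w+1)$ is essentially bounded. So $D(u,v+t\mathbf 1_B)\le D(u,v)$ and dominated convergence give the reverse of \eqref{eq:oneside}. Thus $\gamma_{u,v}$ has second marginal $\rho_2$, and by symmetry it has first marginal $\rho_1$.

Finally, $\psi<1$ on $(-\infty,0)$, so equality in \eqref{eq:oneside} requires $v\ge-\esssup u-\|c\|_\infty$ a.e. The lower bound for $u$ is symmetric.
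\end{proof}

\section{Section \ref{sec:sinkhorn}: Two examples}\label{app:examples}

In both examples $X=Y=\{0,1\}$ and $\ep=1$.

\paragraph{The potentials need not be unique.} This is \cite[Example 3.1]{Nutz} in our normalization. Take uniform marginals, $\Phi(z)=\frac12(z-1)^2$ and $c(x,y)=3\cdot\mathbf 1_{\{x\ne y\}}$. For every $a\in[-1,1]$, the pair $u(x)=ax$, $v(y)=1-ay$ satisfies $\psi(u+v-c)=2\cdot\mathbf 1_{\{x=y\}}$. By Proposition \ref{prop:verify} all these pairs are maximizers, and no two of them differ by a shift.

\paragraph{Differentiability of $\Psi$ cannot be dropped.} The function $\Phi(z)=(z-4)_+^2$ satisfies all the other assumptions, and $\Psi(s)=4s_++\frac14s_+^2$. Take $\rho_1=\rho_2=\frac13\delta_0+\frac23\delta_1$ and $c(x,y)=xy$. For either value of $x$, the function
\[
s\mapsto s-\int\Psi(s-xy)\,d\rho_2(y)
\]
equals $s$ for $s\le0$ and is at most $s-\frac43s$ for $s>0$. Its only maximizer is therefore $s=0$, and the same holds with $x$ and $y$ exchanged. Starting from $v^0=1$, the iteration \eqref{eq:iteration} gives $u^n=-1$ and $v^n=1$ for all $n$, with dual value $0$. However, $u(x)=x-\frac12$ and $v(y)=y-\frac12$ satisfy $u+v\le c$ and have dual value $\frac13$. So no shifts of the iterates converge to a maximizer.

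\end{document}
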